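# How Much Can the Client Split Cost Federated Learning? A Sharp PAC-Bayesian Gap Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

PAC-Bayesian comparisons of Federated Learning (FL) with centralized training trace the gap between them to gradient noise. Clients holding similar examples produce less noise, which narrows the posterior and raises its complexity. The size of this reduction has so far been assumed. We determine how large it can be over all splits of one dataset among $n$ clients with $m$ examples each. Suppose that per-example gradients are log-concave in dimension $d$, that $nm\gtrsim d$ and $n\le 2^d$, and that the Hessian commutes with the noise covariance. Then the worst-case gap in KL complexity has order

$$\frac dm+\log n\cdot\log\Big(e+\frac{\min(n,d)}{\log n}\Big).$$

Exponential gradients attain this order, while Gaussian gradients give $d/m+\log n$. The previously predicted order $d\log n$ therefore does not occur in high dimension under commutativity. We show that it is exactly the worst case once commutativity is dropped, and that reaching it requires extreme ill-conditioning.

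## 1 INTRODUCTION

Centralized training draws every mini-batch from the whole dataset. In FedAvg (McMahan et al., 2017), each client samples only its own examples. The noise in the averaged model is thus governed by the average within-client gradient covariance $\bar C$, which is never larger than the covariance $C$ of the pooled data.

Chen et al. (2026) build a PAC-Bayesian theory of the federated-to-centralized gap on this difference. Their Assumption 3 makes the Hessian commute with the stationary covariance. Their Assumption 4 postulates that splitting a dataset gives $\bar C\approx n^{-\gamma}(C+\Delta_C)$, with $\gamma>1$ and a bounded deviation $\Delta_C$. The resulting gap has a leading term proportional to $d\log n$. However, $\bar C$ is determined by the dataset and the split, and only some values are achievable.

This leads to the question: ***If an adversary may distribute a dataset among the clients in any balanced way, how large a PAC-Bayesian gap can it create?*** Our contributions are as follows:

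1. We reduce the gap to the ratio $\det C/\det\bar C$, without assuming that any matrices commute.
2. We prove matching upper and lower bounds on the worst split of a finite log-concave sample, jointly in $n$, $m$ and $d$. The upper bound extends to data with class structure.
3. We show that misalignment between curvature and noise amplifies the gap by at most a product of two logarithms of condition numbers. An example attains this factor and has a gap of order $d\log n$.

## 2 RELATED WORKS

### 2.1 Stationary Analysis of Federated Learning

Mandt et al. (2017) model stochastic gradient descent (SGD) near a minimum by an Ornstein–Uhlenbeck process, and He et al. (2019) insert its stationary law into a PAC-Bayesian bound. Chen et al. (2026), the closest work to ours, apply this approach to FL. Mangold et al. (2025) expand the stationary mean and covariance of FedAvg in the step size, and Tang and Peng (2026) study long-run covariances. Zhao and Zhang (2014) use stratification to reduce mini-batch variance. The federated analyses take the clients as given, whereas we maximize over all splits.

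### 2.2 Determinant Criteria for Partitions

The ratio $\det\bar C/\det C$ is Wilks' lambda, used as a clustering criterion by Friedman and Rubin (1967). Marriott (1971) calibrates it by the value $n^{-2}$ obtained for uniform data. For log-concave data, rate–distortion bounds such as those of Marsiglietti and Kostina (2018) have an additive error at least proportional to $d$. That error exceeds the quantity we seek when $\log n\ll d$.

### 2.3 Log-Concave Measures

Existing tools bound the trace of $C-\bar C$ for whitened data. The subset-sum estimate of Adamczak et al. (2010) gives $d/m+\log^2n$. The Gaussian comparison of Eldan and Lehec (2014), in the optimal form stated by Bizeul (2026), gives $(d/m+\log n)\log(nmd)$. Neither is sharp throughout, and neither controls the small eigenvalues that matter for a determinant.

We obtain the sharp trace bound from stochastic localization (Eldan, 2013). The main step is an eigenvalue estimate of the type introduced by Guan (2024), with the sharp decay that the inequality of Letwin (2026) makes possible. For small eigenvalues, we adapt the PAC-Bayesian method of Oliveira (2016) and Mourtada (2022) from one eigenvalue to products of eigenvalues.

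## 3 PRELIMINARIES

We write $\lesssim$ and $\asymp$ for inequalities up to absolute constants.

### 3.1 PAC-Bayesian Upper Bound

Let $\mathcal R(Q)$ and $\hat{\mathcal R}(Q)$ be the expected and empirical risks of a posterior $Q$, for a loss in $[0,1]$.

**Lemma 1** (McAllester, 1999). *Fix a prior $P$. With probability at least $1-\delta$ over $D$ independent examples, every $Q$ satisfies*

$$\mathcal R(Q)-\hat{\mathcal R}(Q)\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(D/\delta)+2}{2D-1}}.$$

The gap of Chen et al. (2026) is the difference of the expressions under the root for the two algorithms. It equals the difference of the KL terms divided by $2D-1$.

### 3.2 Log-Concave Vectors

A random vector is *log-concave* if its density is $e^{-U}$ with $U$ convex, and *isotropic* if it has mean zero and covariance $I$. We use four known results.

**Lemma 2.**

*(a) (Slicing theorem; Klartag and Lehec, 2025.) There is an absolute constant $L\ge1$ such that every log-concave density on $\mathbb R^q$ with covariance $I$ is bounded by $L^q$.*

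*(b) (Letwin, 2026; see also Chen and Klartag, 2026.) For isotropic log-concave $X$, symmetric $M$ and unit $v$, we have $\operatorname{Var}(X^\top MX)\le8\|M\|_F^2$ and $\|\mathbb E\langle X,v\rangle XX^\top\|_F^2\le8$.*

*(c) (Paouris' inequality; Adamczak et al., 2014.) For log-concave $X$ and $q\ge1$, we have $(\mathbb E|X|^q)^{1/q}\lesssim\mathbb E|X|+\sup_{|v|=1}(\mathbb E|\langle X,v\rangle|^q)^{1/q}$.*

*(d) (Adamczak et al., 2010.) For independent copies $x_1,\dots,x_D$ of an isotropic log-concave vector in $\mathbb R^d$ and $D\ge K(\epsilon,\delta)d$, we have $\|\frac1D\sum_jx_jx_j^\top-I\|\le\epsilon$ with probability at least $1-\delta$.*

## 4 THEORETICAL ANALYSIS

We first express the gap of a given split and then maximize it. Notation for the proofs is collected in Appendix A, and the proofs are in Appendix B.

### 4.1 Problem Setup

Let $D=nm$ with $n,m\ge2$. A *split* $\mathcal P=(\mathcal D_1,\dots,\mathcal D_n)$ partitions the examples into sets of size $m$. It may depend on the data arbitrarily. We work in the local model of Chen et al. (2026), with the empirical minimizer translated to the origin.

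**Assumption 1.** *Example $j$ has training loss $\langle g_j,\theta\rangle+\frac12\theta^\top H_j\theta$, where $\sum_jg_j=0$ and $A=\frac1D\sum_jH_j\succ0$. A mini-batch of size $S$ from a set of examples has independent Gaussian gradient noise, with covariance $1/S$ times the covariance of the $g_j$ in that set.*

Let $\bar g_i$ and $C_i$ be the mean and covariance of the $g_j$ on client $i$, and let $A_i$ be its average Hessian. Put

$$C=\frac1D\sum_jg_jg_j^\top,\qquad \bar C=\frac1n\sum_iC_i,\qquad B=C-\bar C=\frac1n\sum_i\bar g_i\bar g_i^\top .$$

In each round of FedAvg, client $i$ starts at the server model and takes $t$ steps

$$\theta\leftarrow\theta-\eta(A_i\theta+\bar g_i+\xi),\qquad \xi\sim\mathcal N(0,C_i/S),$$

after which the server averages the results. Centralized SGD uses the same step size and batch size $nS$, so both methods process equally many examples per step. Their stationary laws are $Q_{Fed}$ and $Q_{Cen}$. A compute convention that rescales either covariance only adds a term independent of the split.

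**Assumption 2.** *We have $g_j=x_j-\bar x$, where $x_1,\dots,x_D$ are independent samples from a log-concave density on $\mathbb R^d$ and $\bar x$ is their mean.*

This permits any covariance, dependent coordinates and exponential tails. Some regularity is necessary: if one gradient coordinate takes $n$ equally frequent values, sorting by it makes $\bar C$ singular.

### 4.2 PAC-Bayesian Gap of a Split

Let $\mathcal L(M)=\int_0^\infty e^{-sA}Me^{-sA}\,ds$, the solution $\Sigma$ of $A\Sigma+\Sigma A=M$. The next lemma rests on the quadratic case of the expansion of Mangold et al. (2025).

**Lemma 3.** *Suppose that Assumption 1 holds and $\bar C\succ0$. For every $t$, $S$ and fixed nondegenerate Gaussian prior $P$,*

$$\mathcal G(\mathcal P):=\lim_{\eta\to0}\big[\mathrm{KL}(Q_{Fed}\|P)-\mathrm{KL}(Q_{Cen}\|P)\big]=\frac12\log\frac{\det\mathcal L(C)}{\det\mathcal L(\bar C)}.\tag{1}$$

*If all $A_i=A$, then for every $0<\eta<2/\|A\|$ the KL difference is at most the right side of (1), with $A$ replaced by $A(I-\eta A/2)^{-1}$.*

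To measure misalignment, let $\kappa\ge1$ be the least number such that $C_0\preceq C\preceq\kappa C_0$ for some $C_0$ commuting with $A$. Assumption 3 of Chen et al. (2026) implies $\kappa=1$. Let $\kappa_A$ be the condition number of $A$, and define

$$\chi=\min\big\{\kappa,\ 1+\lceil\log_4\kappa_A\rceil\lceil\log_9\kappa\rceil\big\},\qquad \Lambda(\mathcal P)=\frac12\log\frac{\det C}{\det\bar C}.$$

**Theorem 4.** *Under Assumption 1, every split with $\bar C\succ0$ satisfies*

$$\frac1{2\kappa}\operatorname{tr}(C^{-1}B)\le\mathcal G(\mathcal P)\le\chi\,\Lambda(\mathcal P).$$

### 4.3 Sharp Bounds over All Splits

Define

$$\psi(n,d)=\log n\cdot\log\Big(e+\frac{\min(n,d)}{\log n}\Big).$$

This has order $\log^2n$ for $n\le d$, and order $\log n$ at $n=2^d$.

**Theorem 5.** *There is an absolute constant $K$ with the following property. Suppose that Assumptions 1 and 2 hold, $D\ge Kd$ and $n\le2^d$. With probability at least $0.9$, simultaneously for all $A\succ0$,*

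$$\frac1\kappa\Big(\frac dm+\log n\Big)\ \lesssim\ \max_{\mathcal P}\mathcal G(\mathcal P)\ \lesssim\ \chi\Big(\frac dm+\psi(n,d)\Big).\tag{2}$$

*For Gaussian $x_j$, the upper bound holds with $\log n$ in place of $\psi$. If $x_j$ has independent exponential coordinates, the lower bound holds with $\psi$ in place of $\log n$. In particular, when $AC=CA$, both ends of (2) are attained.*

**Remark 1.** *When $AC=CA$, Theorem 5 has the following consequences.*

- ***Model dimensionality:*** *The only term linear in $d$ is $d/m$. Once $m\ge d$, every split has gap $O(\log^2n)$, whatever the dimension.*
- ***Non-IID degree:*** *The proof shows that a uniformly random split already has mean gap at least $d/(4m)$. When $m\le d/\psi$, no split exceeds this by more than a constant factor.*
- ***Clients versus data:*** *After division by $2D-1$, the worst gap has order $d/(nm^2)+\psi/(nm)$. It falls faster in $m$ than in $n$, in agreement with the recommendation of Chen et al. (2026).*
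- ***The exponent $\gamma$:*** *If $\bar C=n^{-\gamma}(C+\Delta_C)$ with $\Delta_C\preceq\epsilon C$, then $2\Lambda\ge d\log(n^\gamma/(1+\epsilon))$. Taking $A=I$ in (2), so that $\mathcal G=\Lambda$, gives*

$$\gamma\le\frac{\log(1+\epsilon)}{\log n}+O\Big(\frac1{m\log n}+\frac{\log(2d)}d\Big).$$

*For large $m$ and $d$, an exponent $\gamma>1$ is thus possible only if the deviation term essentially cancels it.*

The sharp form of $\psi$ comes from the following decomposition, which also yields a rate–distortion bound that remains informative far below $d$ nats.

**Proposition 6.** *Let $X$ be isotropic and log-concave in $\mathbb R^d$, and let $p\ge1$. On an enlarged probability space, $X=U+R$ with $\mathbb E|R|^2\le de^{-p}$. Moreover, there are a deterministic $\sigma^2\lesssim p$ and a random matrix $0\preceq V\preceq\sigma^2I$ such that*

$$\mathbb E\operatorname{tr}V\le d,\qquad \mathbb E\exp\big(\langle v,U\rangle-\tfrac12v^\top Vv\big)\le1\quad\text{for all }v\in\mathbb R^d.\tag{3}$$

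*Consequently, if $Y$ has mutual information at most $\iota>0$ with $X$, then $\mathbb E|\mathbb E[X\mid Y]|^2\lesssim\iota\log(e+d/\iota)$.*

Label-skewed splits exploit differences between class means, which Assumption 2 does not model. Their cost is controlled by the number of classes.

**Corollary 7.** *In Theorem 5, replace $x_j$ by $x_j+o_j$. Suppose that the deterministic offsets $o_j$ lie in a subspace of dimension $r$ and satisfy $o_j^\top\operatorname{Cov}(x_1)^{-1}o_j\le\rho$. With probability at least $0.9$,*

$$\max_{\mathcal P}\mathcal G(\mathcal P)\lesssim\chi\Big(\frac dm+\psi(n,d)+r\log(n+\rho)\Big).$$

### 4.4 When a Gap of Order $d\log n$ Occurs

**Theorem 8.** *Under the hypotheses of Theorem 5, each statement below holds with probability at least $0.9$.*

*(a) Every $A\succ0$ and every split satisfy $\mathcal G(\mathcal P)\lesssim d\log n$.*

*(b) Let $0<h\le1$, $A=\operatorname{diag}(e^h,e^{2h},\dots,e^{dh})$ and $x_j\sim\mathcal N(0,\mathbf 1\mathbf 1^\top+\epsilon I)$, where $\epsilon=n^{-1/2}e^{-\pi^2/h}$. Then some split has $\mathcal G(\mathcal P)\ge\frac d4\log n-2d$.*

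**Remark 2.** *In (b), the split reduces the noise in one direction, and the dynamics spread this reduction to all $d$ directions. For $1/d\le h\le1/\log(dn)$, we have $\log\kappa_A\le dh$ and $\log\kappa\lesssim1/h$, so $\chi\lesssim d$. For $m\ge d$ and large $n$, the example therefore attains the Gaussian upper bound $\chi\log n$. Conversely, for $m\ge d$, (2) shows that any gap of order $d\log n$ forces $\chi\gtrsim d/\log(2d)$.*

## 5 CONCLUSION

We determined the largest PAC-Bayesian gap that a balanced client split can create from log-concave gradients. Under aligned curvature and noise, it consists of a finite-sample term $d/m$ and a term polylogarithmic in the number of clients. A gap of order $d\log n$ requires severe misalignment.

These results concern the complexity term in the local quadratic model, with at least a constant multiple of $d$ examples. They do not bound the loss of test accuracy caused by client drift, and the absolute constants have not been optimized.

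# Supplementary Materials

## A Notations and Definitions

Both $\Lambda$ and $\operatorname{tr}(C^{-1}B)$ are invariant under invertible affine maps of the $x_j$. When bounding them, we therefore take the $x_j$ isotropic. Theorem 4 is always applied in the original coordinates.

Write $\bar x_i$ for the mean on client $i$, and set

$$\Phi(x)^2=\max_{\mathcal P}\frac1n\sum_i|\bar x_i|^2 .$$

Then $\Phi$ is a seminorm, $\Phi(x)^2\le\frac1D\sum_j|x_j|^2$, and $\operatorname{tr}B=\frac1n\sum_i|\bar x_i|^2-|\bar x|^2$.

Call an event *likely* if it has probability at least $0.99$. Each theorem uses fewer than ten likely events. By Lemma 2(d) and $\mathbb E|\bar x|^2=d/D$, the following event is likely when $K$ is large:

$$\tfrac12I\preceq C\preceq2I,\qquad|\bar x|\le0.01.\tag{4}$$

## B Full Proofs

### B.1 Proof of Lemma 3

*Proof.* One round maps $\theta$ to $M_\eta\theta+b_\eta+\zeta$, where $\zeta$ is centered Gaussian. Since $\frac1n\sum_iA_i=A$ and $\sum_i\bar g_i=0$,

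$$M_\eta=I-\eta tA+O(\eta^2),\qquad b_\eta=O(\eta^2),\qquad\operatorname{Cov}\zeta=\frac{\eta^2t}{nS}\bar C+O(\eta^3).$$

For small $\eta$, the stationary law is Gaussian with mean $O(\eta)$. Its covariance solves $\Sigma-M_\eta\Sigma M_\eta=\operatorname{Cov}\zeta$, so $\Sigma_{Fed}=\frac\eta{nS}(\mathcal L(\bar C)+O(\eta))$. The same holds for $\Sigma_{Cen}$ with $C$. Now $\mathrm{KL}(\mathcal N(\mu,\Sigma)\|P)+\frac12\log\det\Sigma$ is a polynomial in $(\mu,\Sigma)$, which proves (1).

If all $A_i=A$, the average of the local models follows $\theta\leftarrow(I-\eta A)\theta+\mathcal N(0,\eta^2\bar C/(nS))$ at every step. With $G=I-\eta A/2$ and $\tilde A=AG^{-1}$, the stationary equation becomes

$$\tilde A(G\Sigma G)+(G\Sigma G)\tilde A=\frac{\eta}{nS}\bar C.$$

Thus $\frac12\log(\det\Sigma_{Cen}/\det\Sigma_{Fed})$ equals (1) with $\tilde A$. Both means vanish and $\Sigma_{Fed}\preceq\Sigma_{Cen}$, so the rest of the KL difference is nonpositive. □

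### B.2 Proof of Theorem 4

*Proof.* Put $\Sigma=\mathcal L(C)$ and $W=C^{-1/2}\bar CC^{-1/2}\preceq I$. The linear map

$$\Psi(M)=\Sigma^{-1/2}\mathcal L(C^{1/2}MC^{1/2})\Sigma^{-1/2}$$

is positive and unital, and $2\mathcal G=-\operatorname{tr}\log\Psi(W)$. Since $\mathcal L$ is self-adjoint, $\operatorname{tr}\Psi(M)=\operatorname{tr}(JM)$ with $J=C^{1/2}\mathcal L(\Sigma^{-1})C^{1/2}$. The operator Jensen inequality (Choi, 1974) gives $\log\Psi(W)\succeq\Psi(\log W)$. Together with $-\log y\ge1-y$, this yields

$$\operatorname{tr}(J(I-W))\le2\mathcal G\le\operatorname{tr}(J(-\log W))\le2\|J\|\Lambda .$$

It remains to show $\kappa^{-1}I\preceq J\preceq\chi I$.

Since $C_0$ commutes with $A$, we have $\mathcal L(C_0)=C_0(2A)^{-1}$. Hence $2\kappa^{-1}AC_0^{-1}\preceq\Sigma^{-1}\preceq2AC_0^{-1}$. Applying $\mathcal L$ gives

$$\kappa^{-1}C_0^{-1}\preceq\mathcal L(\Sigma^{-1})\preceq C_0^{-1},\tag{5}$$

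and so $\kappa^{-1}I\preceq J\preceq\kappa I$.

Now let $\kappa>1$, so that $\kappa_A>1$. We use the classical low-rank approximation of Lyapunov solutions (see Beckermann and Townsend, 2017). For $p>0$ and $\phi_p=(A-pI)(A+pI)^{-1}$, the Lyapunov equation gives, for any vector $b$,

$$\mathcal L(bb^\top)=2p(A+pI)^{-1}bb^\top(A+pI)^{-1}+\mathcal L(\phi_pbb^\top\phi_p).$$

Cover the spectrum of $A$ by $\lceil\log_4\kappa_A\rceil$ intervals $[p/2,2p]$, and apply this identity $\lceil\log_9\kappa\rceil$ times for each $p$. After these $k$ applications,

$$\mathcal L(bb^\top)=Y+\mathcal L(\phi bb^\top\phi),$$

where $Y\succeq0$ has rank at most $k$ and $\phi$ is the product of the factors $\phi_p$. Each factor has norm at most one, and magnitude at most $1/3$ on its own interval. Thus $\|\phi\|^2\le1/\kappa$.

Take $b=C^{1/2}u$ with $|u|=1$. Then $Y\preceq\mathcal L(bb^\top)\preceq\Sigma$, so $\operatorname{tr}(\Sigma^{-1}Y)\le k$. By (5), and because $\phi$ commutes with $C_0$,

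$$u^\top Ju=\operatorname{tr}\big(\Sigma^{-1}\mathcal L(bb^\top)\big)\le k+\|\phi\|^2\,b^\top C_0^{-1}b\le k+1.\qquad\square$$

### B.3 Proof of Proposition 6

First let $X$ have compact support. Stochastic localization (Eldan, 2013; Klartag and Lehec, 2025) provides random log-concave measures $\mu_s$, $s\ge0$, driven by a Brownian motion $\mathsf B_s$, with $\mu_0$ the law of $X$. Their means $c_s$ and covariances $\Gamma_s$ satisfy $0\prec\Gamma_s\preceq I/s$ and

$$dc_s=\Gamma_s\,d\mathsf B_s,\qquad d\Gamma_s=\int(x-c_s)(x-c_s)^\top\langle x-c_s,d\mathsf B_s\rangle\,\mu_s(dx)-\Gamma_s^2\,ds.$$

The limit $\int_0^\infty\Gamma_s\,d\mathsf B_s$ has the law of $X$. In particular, $\mathbb E\operatorname{tr}\Gamma_s\le d$ and $\mathbb E\int_0^\infty\operatorname{tr}\Gamma_s^2\,ds=d$.

Let $\lambda_i$ be the eigenvalues of $\Gamma_s$, and put $F_a(s)=\mathbb E\sum_i(\lambda_i-a)_+^3$.

**Lemma 9.** *Let $\beta=3\cdot10^5$. For $q\ge600$ and $0<s\le1$, we have $F_2(s)\le d(\beta q)^qs^{q-2}$.*

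*Proof.* Fix $a\in(1,2]$ and let $f(\lambda)=(\lambda-a)_+^3$. Let $\xi_{ijk}$ be the third moments of $\mu_s$ after centering and whitening in an eigenbasis of $\Gamma_s$. Itô's formula, with the nonpositive contribution of $-\Gamma_s^2$ dropped, gives

$$F_a'(s)\le\frac12\,\mathbb E\sum_{i,j,k}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\lambda_i\lambda_j\lambda_k\,\xi_{ijk}^2 ,$$

where the quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$. Since $f''$ is nonnegative and nondecreasing, the coefficient of $\xi_{ijk}^2$ is at most the sum of $\lambda^3f''(\lambda)$ over $\lambda=\lambda_i,\lambda_j,\lambda_k$. Lemma 2(b) gives $\sum_{j,k}\xi_{ijk}^2\le8$ for each $i$. By symmetry of $\xi$,

$$F_a'(s)\le72\,\mathbb E\sum_i\lambda_i^3(\lambda_i-a)_+ .$$

If $4<\lambda\le1/s$, then $\lambda^3(\lambda-a)\le4(\lambda-a)^3/s$. If $a<\lambda\le4$ and $h>0$, then $\lambda^3(\lambda-a)\le64h^{-2}(\lambda-a+h)^3$. Therefore

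$$F_a'\le\frac{288}sF_a+\frac{4608}{h^2}F_{a-h}.\tag{6}$$

Define

$$M=\sup_{1<a\le2,\ 0<s\le1}(a-1)^{2q}s^{2-q}F_a(s).$$

This is finite. Indeed, compact support bounds the coefficients of the equation for $\Gamma_s$, so the Burkholder–Davis–Gundy inequality gives

$$(a-1)^{2q}F_a(s)\le\mathbb E\sum_i|\lambda_i-1|^{2q+3}=O(s^{q+3/2}),$$

with a constant depending on $\mu_0$ and $q$.

Take $h=(a-1)/(2q)$. Since $(1-\frac1{2q})^{-2q}\le4$, (6) gives

$$(s^{-288}F_a)'\le73728\,q^2M(a-1)^{-2q-2}s^{q-290}.$$

Integrate from zero, where the boundary term vanishes, and use $q-289\ge q/2$:

$$(a-1)^{2q}s^{2-q}F_a(s)\le\frac{\beta qs}{2(a-1)^2}\,M .$$

If $\beta qs\le(a-1)^2$, the right side is at most $M/2$. Otherwise, the left side is at most $(\beta q)^qs^2F_a(s)\le(\beta q)^qd$, because $\operatorname{tr}\Gamma_s^3\le s^{-2}\operatorname{tr}\Gamma_s$. Thus $M\le\max\{M/2,(\beta q)^qd\}$, and taking $a=2$ proves the lemma. □

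*Proof of Proposition 6.* Let $q=p+600$ and $\tau=1/(e\beta q)$. For $s\le\tau$, obtain $\tilde\Gamma_s$ by capping the eigenvalues of $\Gamma_s$ at $3$. For $s>\tau$, let $\tilde\Gamma_s=\Gamma_s$. Set

$$U=\int_0^\infty\tilde\Gamma_s\,d\mathsf B_s,\qquad V=\int_0^\infty\tilde\Gamma_s^2\,ds,\qquad R=\int_0^\tau(\Gamma_s-\tilde\Gamma_s)\,d\mathsf B_s .$$

Then $V\preceq\sigma^2I$ with $\sigma^2=9\tau+1/\tau\lesssim p$, and $\mathbb E\operatorname{tr}V\le d$. The exponential supermartingale gives (3). Since $(\lambda-3)_+^2\le(\lambda-2)_+^3$, Lemma 9 gives

$$\mathbb E|R|^2\le\int_0^\tau F_2(s)\,ds\le\frac{d(\beta q\tau)^q}{\tau(q-1)}\le3\beta de^{-q}\le\tfrac14de^{-p}.$$

For general $X$, condition on a large ball and whiten. This produces a compactly supported isotropic log-concave $X'$ that can be coupled with $X$ so that $\mathbb E|X-X'|^2\le\frac14de^{-p}$. Decompose $X'$ and add $X-X'$ to the remainder.

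For the last claim, take $U$ conditionally independent of $Y$ given $X$, so that $U$ has mutual information at most $\iota$ with $Y$. By (3), $\mathbb Ee^{\langle v,U\rangle}\le e^{\sigma^2|v|^2/2}$. The Donsker–Varadhan inequality then gives $\mathbb E|\mathbb E[U\mid Y]|^2\le2\sigma^2\iota$. Choose $p=\log(e+d/\iota)$, so that $\mathbb E|R|^2\le\iota$. □

### B.4 Proof of the Upper Bounds in Theorem 5

We bound the trace and the small eigenvalues separately.

**Lemma 10.** *We have $\mathbb E\Phi(x)^2\lesssim d/m+\psi(n,d)$. For Gaussian data, $\mathbb E\Phi(x)^2\le2d/m+4\log n$.*

*Proof.* Suppose first that $n\ge d$. Apply Proposition 6 independently to each example, with $p=\log(e+d/\log n)$. Then $\mathbb E\Phi(R)^2\le\log n$.

For $U$ we use the method of mixtures (see Abbasi-Yadkori et al., 2011). Fix a split, and let $\bar U_i,\bar V_i$ be client averages. By (3), for any $v_1,\dots,v_n$,

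$$\mathbb E\prod_i\exp\big(m\langle v_i,\bar U_i\rangle-\tfrac m2v_i^\top\bar V_iv_i\big)\le1 .$$

Integrate each $v_i$ against $\mathcal N(0,I/(m\sigma^2))$. The $i$th factor becomes

$$\det(I+\bar V_i/\sigma^2)^{-1/2}\exp\Big(\frac m2\bar U_i^\top(\sigma^2I+\bar V_i)^{-1}\bar U_i\Big)\ge\exp\Big(\frac{m|\bar U_i|^2}{4\sigma^2}-\frac{\operatorname{tr}\bar V_i}{2\sigma^2}\Big).$$

The sum $\sum_i\operatorname{tr}\bar V_i$ does not depend on the split and has mean at most $nd$. Summing over at most $n^D$ splits and applying Jensen's inequality gives

$$\mathbb E\Phi(U)^2\le2d/m+4\sigma^2\log n .$$

Since $\Phi(x)\le\Phi(U)+\Phi(R)$, this proves the case $n\ge d$. For Gaussian data and any $n$, use the same calculation with $U=x$, $V=I$ and $\sigma=1$.

If $n<d$, we follow the subset argument of Adamczak et al. (2010). Put $q=m\log(en)$. The mean of any fixed $m$ examples is log-concave, with expected norm at most $\sqrt{d/m}$. Unit marginals of the $x_j$ are subexponential. By Bernstein's inequality, unit marginals of this mean therefore have $L^q$ norm $\lesssim\sqrt{q/m}+q/m\lesssim\log n$. There are at most $\binom Dm\le e^q$ subsets, so Lemma 2(c) gives

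$$(\mathbb E\Phi^q)^{1/q}\lesssim\sqrt{d/m}+\log n.$$

Finally, $q\ge2$ and $\log^2n\le2\psi$ in this range. □

**Lemma 11.** *Allow arbitrary deterministic offsets to be added to the $x_j$, and fix $\omega\ge1$. There is an absolute constant $K_1$ such that the following event is likely. For every split with $\operatorname{tr}\bar C\le\omega d$, the eigenvalues $w_1\le\dots\le w_d$ of $\bar C$ satisfy*

$$\ell_k:=\sum_{l\le k}\log\frac1{w_l}\le8\log n+k(K_1+\log\omega)\qquad\text{whenever }w_k\le1 .$$

*Proof.* Let $N=D-n\ge D/2$. For a fixed split, take an $N\times D$ matrix whose rows are an orthonormal basis of the vectors summing to zero on every client. Let $Z$ be its product with the $D\times d$ data matrix. Then $Z^\top Z=D\bar C$, and $Z$ is log-concave in $\mathbb R^{Nd}$ with covariance $I$. In particular, $\bar C\succ0$ almost surely.

For fixed $Y\in\mathbb R^{d\times k}$ of rank $k$, Lemma 2(a) bounds the density of $ZY$ by $L^{Nk}\det(Y^\top Y)^{-N/2}$. Integrating $e^{-\|ZY\|_F^2}$ shows that $\mathbb Ee^{\Theta(Y)}\le1$, where

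$$\Theta(Y)=\frac N2\log\det(Y^\top Y)-D\operatorname{tr}(Y^\top\bar CY)-Nk\log(2L).$$

Let $\mathbb B\subset\mathbb R^d$ be the centered ball of radius $\omega^{-1/2}$. Let $\nu$ be the probability measure with density $(2|\mathbb B|)^{-1}\max(1,\sqrt\omega|y|)^{-2d}$. By Markov's inequality, it is likely that

$$\int e^{\Theta}\,d\nu^{\otimes k}\le100\,d\,n^D\qquad\text{for all splits and all }k\le d.\tag{7}$$

Fix data satisfying (7), and fix a split and $k$ as in the statement. Let $e_l$ be orthonormal eigenvectors of $\bar C$. Give $Y$ the columns $w_l^{-1/2}e_l+u_l$, with the $u_l$ independent and uniform on $\mathbb B$, and call this law $\mu$. Column $l$ has norm at most $2w_l^{-1/2}$, and $\operatorname{Cov}u_l=I/(\omega(d+2))$. Hence

$$\mathrm{KL}(\mu\|\nu^{\otimes k})\le d\ell_k+dk\log(8\omega),\qquad\mathbb E_\mu\operatorname{tr}(Y^\top\bar CY)\le2k .$$

Next, for all $a\in\mathbb R$ and $b\in\mathbb R^d$,

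$$\mathbb E\log|a+\langle b,u_l\rangle|\ge\log|a|-1.\tag{8}$$

To see this, note that $\langle b,u_l\rangle$ is symmetric and unimodal, hence a mixture of centered uniform laws. It suffices to show that the mean of $\log|1+y|$ on $[-z,z]$ is at least $-1$. For $z\le1$, this mean is $\frac12\int_0^1\log(1-z^2y^2)\,dy\ge-\frac12$. For $z>1$, it is at least the mean of $\log|y|$ on $[-z,z]$, which is $\log z-1$.

Let $Y_0$ be the top $k\times k$ block of $Y$ in the eigenbasis. Then $\det(Y^\top Y)\ge(\det Y_0)^2$, and $\det Y_0$ is affine in each $u_l$. Applying (8) to one column at a time gives

$$\mathbb E_\mu\log\det(Y^\top Y)\ge\ell_k-2k.$$

The Donsker–Varadhan inequality and (7) now yield

$$\frac N2(\ell_k-2k)-2Dk-Nk\log(2L)\le d\ell_k+dk\log(8\omega)+\log(100d)+D\log n .$$

For large $K$ we have $d\le N/4$ and $\log(100d)\le N$. Since $D\le2N$, the claim follows with $K_1=24+4\log(2L)+\log8$. □

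*Proof of the upper bounds.* Work on (4) and the event of Lemma 11 with $\omega=2$. Put $K_2=K_1+\log2$. Given a split, let $k$ be the number of eigenvalues $w_l\le e^{-2K_2}$. Then $kK_2\le\ell_k/2$, so Lemma 11 gives $\ell_k\le16\log n$.

By (4), the ordered eigenvalues $\tilde w_l$ of $C^{-1/2}\bar CC^{-1/2}$ lie in $[w_l/2,1]$. The first $k$ contribute at most $\ell_k+k\log2\le32\log n$ to $2\Lambda$. The others are bounded below by an absolute constant, so they satisfy $\log(1/\tilde w_l)\lesssim1-\tilde w_l$. Therefore

$$\Lambda(\mathcal P)\lesssim\log n+\operatorname{tr}(C^{-1}B)\le\log n+2\Phi(x)^2 .$$

Lemma 10, Markov's inequality and Theorem 4 finish the proof. The condition $n\le2^d$ was not used. □

### B.5 Proof of the Lower Bounds in Theorem 5

*Proof.* By Theorem 4, it suffices to bound $\max_{\mathcal P}\operatorname{tr}(C^{-1}B)$ below by each required term separately. On (4), we have $\operatorname{tr}(C^{-1}B)\ge\frac12\operatorname{tr}B$.

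*The term $d/m$.* For a uniformly random split, sampling without replacement gives $\mathbb EB=\frac{n-1}{D-1}C$. Hence $\mathbb E\operatorname{tr}(C^{-1}B)\ge d/(2m)$.

*The case $n<6400$.* By Lemma 2(b), each coordinate of $x_j$ has fourth moment at most $9$. By Hölder's inequality, its absolute mean is at least $1/3$. Let $y_j$ be the first coordinate of $x_j-\bar x$. By Chebyshev's inequality, it is likely that $h:=\frac1D\sum_j(y_j)_+\ge1/8$.

Give the $m$ largest $y_j$ to one client. If they are all positive, their mean is at least the mean of the positive values, which is at least $h$. Otherwise, the remaining values have mean at most $-h$, and the client's mean is at least $(n-1)h$. Thus $\operatorname{tr}B\ge h^2/n\gtrsim1$, which suffices because $\psi\lesssim1$ here.

*A construction for $n\ge6400$.* Let $\mathcal U$ be a fixed set of at most $n/80$ unit vectors, and put $\varphi(x)=\max_{u\in\mathcal U}\langle u,x\rangle$. Suppose that $\Pr(\varphi(x_1)\ge h)\ge1/36$ for some $h\ge0$. It is then likely that at least $D/40$ examples have $\varphi(x_j)\ge h$.

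Group these examples by their maximizing vector, and form as many full clients as possible within each group. Assign all remaining examples arbitrarily. At least $n/40-|\mathcal U|\ge n/80$ clients have $|\bar x_i|\ge h$, so

$$\operatorname{tr}B\ge h^2/80-10^{-4}.\tag{9}$$

*The term $\log n$.* Let $k=\lfloor\log_2(n/80)\rfloor\le d$. Take $\mathcal U$ to be the normalized sign vectors on the first $k$ coordinates. Then $\mathbb E\varphi\ge\sqrt k/3$ and $\mathbb E\varphi^2\le k$. The Paley–Zygmund inequality allows $h=\sqrt k/6$, and (9) gives $\operatorname{tr}B\gtrsim\log n$.

*The term $\psi$ for exponential data.* Put $z=\min(n,d)/\log n$. If $z<e^{13}$, then $\psi\lesssim\log n$ and we are done. Otherwise, set

$$b=\lfloor\sqrt z\rfloor,\qquad k=\Big\lfloor\frac{\log(n/80)}{\log b}\Big\rfloor .$$

Since $e^6\le b\le\sqrt n\le n/80$, we have $k\ge1$, $k\log b\asymp\log n$ and $kb\le d$.

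Take $k$ disjoint blocks of $b$ coordinates. Let $\mathcal U$ consist of the $b^k\le n/80$ vectors having one entry $k^{-1/2}$ in each block and zeros elsewhere. The maximum of $b$ independent centered standard exponentials has mean at least $\log b-1$ and variance below $2$. Hence, with probability at least $1/2$,

$$\varphi(x_1)\ge\sqrt k(\log b-1)-2\ge\tfrac12\sqrt k\log b .$$

Now (9) gives $\operatorname{tr}B\gtrsim k\log^2b\asymp\psi(n,d)$. □

### B.6 Proof of Corollary 7

*Proof.* Whiten the $x_j$, and let $E$ be the subspace containing the whitened offsets. Projection onto $E^\perp$ removes the offsets. By Appendix B.4, the projected data have $\Lambda_\perp\lesssim d/m+\psi(n,d)$ for every split.

Event (4) for the $x_j$ gives $C\preceq\omega I$ for the shifted data, with $\omega=4+2\rho$. Factor $\det C$ and $\det\bar C$ into their $E^\perp$ blocks and their $r\times r$ Schur complements. The eigenvalues of both complements lie in $[w_1,\omega]$, so

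$$\Lambda\le\Lambda_\perp+\frac r2\log\frac\omega{w_1}.$$

Lemma 11 with $k=1$ gives $\log(\omega/w_1)\lesssim\log(n+\rho)$. Apply Theorem 4. □

### B.7 Proof of Theorem 8

*Proof.* (a) On (4), we have $\bar C\succeq\frac{w_1}2C$, and this relation also holds in the original coordinates. Since $\mathcal L$ preserves order, $\mathcal G\le\frac d2\log(2/w_1)$. Lemma 11 with $k=1$ bounds this by $O(d\log n)$.

(b) Write $x_j=\zeta_j\mathbf 1+\sqrt\epsilon\,y_j$, with independent standard Gaussians $\zeta_j\in\mathbb R$ and $y_j\in\mathbb R^d$. Each of the following events is likely:

- $C$ lies between one half and twice the population covariance;
- the empirical covariance of the $y_j$ is at most $2I$;
- $\frac1D\sum_j\zeta_j^4\le4$.

Sort the examples by $\zeta_j$ and give consecutive blocks to the clients. After clipping at $\pm n^{1/4}$, the clients' ranges have total length at most $2n^{1/4}$. The average within-client variance of the clipped values is therefore at most $n^{-1/2}$. The clipping errors have mean square at most $4n^{-1/2}$. So the average within-client variance of the $\zeta_j$ is at most $10n^{-1/2}$, and

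$$\bar C\preceq20n^{-1/2}\,\mathbf 1\mathbf 1^\top+4\epsilon I .$$

The matrix $(2A)^{1/2}\mathcal L(\mathbf 1\mathbf 1^\top)(2A)^{1/2}$ is Toeplitz, with entries $\operatorname{sech}(h(j-l)/2)$. By Poisson summation, its symbol at $\vartheta\in[-\pi,\pi]$ is

$$\frac{2\pi}h\sum_{k\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi k)}h\ \ge\ e^{-\pi^2/h}.$$

Since $\mathcal L(I)=(2A)^{-1}$, this gives $\epsilon\mathcal L(I)\preceq n^{-1/2}\mathcal L(\mathbf 1\mathbf 1^\top)$. Consequently,

$$\mathcal L(\bar C)\preceq24n^{-1/2}\mathcal L(\mathbf 1\mathbf 1^\top)\preceq48n^{-1/2}\mathcal L(C).$$

Taking determinants gives $\mathcal G\ge\frac d2\log(\sqrt n/48)\ge\frac d4\log n-2d$. □
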